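\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym,a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}
\numberwithin{equation}{section}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\\}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Maximizing Multi-Information\\ with Few Pair-Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
Consider $N$ units with $n_1\le\dots\le n_N$ configurations. Under a condition on these numbers, Ay and Knauf approximate all global maximizers of the multi-information by an exponential family of pair-interactions whose dimension is of order $n_N\sum_{i<N}n_i$.

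We show that a family of pair-interactions of dimension $2n_N$ suffices, for every $N$. No exponential family of any interaction order does better when $N\ge5$ and $n_N$ is large compared with the other cardinalities. For $N\geq 3$ binary units the least dimension is two. We then drop the condition. Pair-interactions still suffice, in a dimension independent of $N$, whenever only two different cardinalities occur. With three this fails: for many units of each of the cardinalities $2$, $3$ and $5$, no global maximizer is a limit of pair-interaction distributions.

\smallskip\noindent
{\sl Keywords:} Multi-information, exponential family, pair-interaction, Boltzmann machine, minimum entropy coupling, Borsuk--Ulam theorem.
}

\section{Introduction}

We begin with $N\ge 3$ units that take the values $\omega_i=\pm1$. The multi-information of a joint distribution is its Kullback--Leibler divergence from the product of its marginals. It is maximal exactly at the $2^{N-1}$ distributions
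\[
 \tfrac12(\delta_\eta+\delta_{-\eta}),\qquad \eta\in\{\pm1\}^N .
\]
Ay and Knauf \cite{AK} obtain them as limits of Gibbs measures by coupling the last unit to each of the others. This takes $N-1$ adjustable coupling constants.

Two constants are enough. The number $t(\omega)=\sum_{i<N}2^i\omega_i$ determines $\omega_1,\dots,\omega_{N-1}$. For $\gamma=t(\eta)\eta_N$ the energy
\[
 (t-\gamma\,\omega_N)^2\;=\;t^2-2\gamma\,t\,\omega_N+\gamma^2
\]
therefore has the two ground states $\pm\eta$. Up to a constant it is a combination of the pair-interactions $t^2$ and $t\,\omega_N$, and these do not depend on $\eta$.

The main theorem of \cite{AK} covers units of general cardinalities, provided that one unit is large enough to determine all the others while these are uniformly distributed. We improve it in two directions. First, we remove the dependence of the dimension on $N$ and prove matching lower bounds. Second, we treat systems without such a large unit. Pair-interactions generate all global maximizers if there are two different cardinalities, and they may generate none if there are three.

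Section 3 reviews earlier results. Section 4 describes the properties of maximizers that we need, and Section 5 states the main theorems. All proofs are in Section 6.

\section{Notation}

Let $V=[N]=\{1,\dots,N\}$, $N\ge2$. Unit $i$ has a configuration set $\Omega_i$ of cardinality $n_i$, where $2\le n_1\le\dots\le n_N$. For $A\subseteq V$ let $\Omega_A=\prod_{i\in A}\Omega_i$, and let $X_A:\omega\mapsto\omega_A$ be the projection from $\Omega_V$ to $\Omega_A$. We abbreviate $\Omega':=\Omega_{[N-1]}$ and often write $\omega=(x,y)$ with $x\in\Omega'$, $y\in\Omega_N$.

A distribution $p$ on $\Omega_V$ has marginals $p_A$ and $p_i$, Shannon entropy $H(p)$, and {\em multi-information}
\[
 I(p)=\sum_{i=1}^N H(p_i)-H(p).
\]
The set of global maximizers of $I$ is called $\cG$. A distribution on a product set is {\em balanced} if the marginal of each single unit is uniform.

The space $\cI^{(k)}\subseteq\bR^{\Omega_V}$ is spanned by the functions of at most $k$ units. The elements of $\cI^{(2)}$ are the {\em pair-interactions}. The subspace $\widetilde\cI^{(2)}$ of {\em pure} pair-interactions is spanned by the products $a(\omega_i)b(\omega_j)$ with $i\ne j$ and $\sum a=\sum b=0$.

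For $f\in\bR^{\Omega_V}$ let $\exp(f)$ be the distribution proportional to $e^f$. An {\em exponential family} is a set $\cE=\exp(f_0+L)$ with a linear space $L$. Its dimension is $\dim(L+\bR)-1$, where $\bR$ stands for the constants. We study the number
\[
 d:=\min\{\dim\cE\;:\;\cG\subseteq\overline\cE\}.
\]
The numbers $d_2$ and $\widetilde d_2$ are defined in the same way, with $\cE$ restricted to subfamilies of $\exp(\cI^{(2)})$ and of $\exp(\widetilde\cI^{(2)})$, respectively. We put $\min\emptyset=\infty$. Thus $d\le d_2\le\widetilde d_2$.

\section{Known Families for the Maximization of Multi-Information}

Ay \cite{Ay} showed that local maximizers of the divergence from an exponential family have small support. From this Mat\'u\v s and Ay \cite{MA} derived a general dimension bound, which gives $d\le3\sum_i(n_i-1)+2$. For global maximizers of $I$ one has the following description.

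\medskip\noindent
{\bf Lemma 4.1 and Theorem 4.3 of \cite{AK}.} {\em Every $p$ satisfies $I(p)\le\sum_{i<N}\ln n_i$. Equality holds if and only if $p_{[N-1]}$ is balanced and there is a map $\pi=(\pi_1,\dots,\pi_{N-1}):\Omega_N\to\Omega'$ with}
\begin{equation}\label{graph}
 p(x,y)=p_N(y)\,\delta_{x,\pi(y)} .
\end{equation}

We call the system {\em saturated} if this bound is attained. Let $\nu$ be the least size of the support of a balanced distribution on $\Omega'$. Then saturation means $n_N\ge\nu$, and\footnote{Theorem 4.4 of \cite{AK} constructs a balanced distribution on $n_{\min}\le1+\sum_{i<N}(n_i-1)$ points, where $n_{\min}$ is an inclusion--exclusion sum of greatest common divisors. We work with $\nu$ because it can be smaller than $n_{\min}$. For the cardinalities $3,4,5$ one has $n_{\min}=10$, but the nine numbers $12,12,12,8,7,3,3,2,1$ can be grouped into three, four or five equal sums. That nine pieces suffice is known from a cake-cutting puzzle (OEIS A265286).}
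\[
 n_{N-1}\;\le\;\nu\;\le\;1+\sum_{i<N}(n_i-1).
\]
Systems of {\em equal units}, $n_1=\dots=n_N=n$, are saturated. For their maximizers $p_N$ is uniform and all $\pi_i$ are bijections \cite[Corollary 4.10]{AK}.

The main result of \cite{AK}, Theorem 5.1, asserts for saturated systems that
\begin{equation}\label{AKbound}
 \widetilde d_2\;\le\;(n_N-1)\sum_{i<N}(n_i-1).
\end{equation}
For equal units, Merkh and Mont\'ufar \cite{MM} showed that the pair marginals along any spanning tree can be used. The dimension is again linear in $N$.

Bounds independent of $N$ are known with interactions of higher order. Theorem 4.11 of \cite{AK} gives $d\le(n^2+3n)/2$ for equal units. The cyclic polytopes used in \cite{MA} (see also \cite{RKA}) immediately give $d\le 2n_N$ for saturated systems, since the supports in (\ref{graph}) have at most $n_N$ points. That construction uses polynomials of degree $2n_N$ in a statistic of all the units.

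Less is known without saturation. The smallest case, with cardinalities $2,3,3$, was computed by Rauh \cite{Ra}; see also Alexandr and Ho\c sten \cite{AH}.

\begin{remark}\label{pure}{\em
For unequal units, external fields have to be admitted in (\ref{AKbound}). Let $\Omega_1=\{\pm1\}$ and $\Omega_2=[3]$, and consider the maximizer
$\frac14\delta_{(1,1)}+\frac14\delta_{(1,2)}+\frac12\delta_{(-1,3)}$.
The elements of $\widetilde\cI^{(2)}+\bR$ are the functions $c+x\,g(y)$ with $\sum g=0$. If such a function vanishes on the support, then $g=(-c,-c,c)$, so it vanishes everywhere. By Lemma \ref{closure} below, $\widetilde d_2=\infty$. We therefore bound $d_2$ in general, and $\widetilde d_2$ for equal units.
}\end{remark}

\noindent
{\bf Informal Version of Theorems \ref{main}--\ref{general}:} {\em In a saturated system, pair-interactions generate all global maximizers with two parameters per configuration of the largest unit, and this is optimal. Without saturation they suffice for two different cardinalities, but in general not for three.}

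\section{The Supports of Global Maximizers}

\subsection{The Saturated Case}

Our lower bounds come from points of the support that can be moved independently. Let $T_1,\dots,T_k\subset\Omega_V$ be disjoint sets of three elements each, with union $T$. A {\em transversal} is a set consisting of one point from each $T_j$. We call $T_1,\dots,T_k$ {\em free triples} if every transversal equals $T\cap\supp p$ for some $p\in\cG$.

\begin{proposition}\label{triples} $ $\\
{\bf (1)} If $N\ge5$ and $n_N\ge24\,\nu$, there are $n_N$ free triples.\\
{\bf (2)} For $N\ge2n-1$ equal units there are $n-1$ free triples.
\end{proposition}

\subsection{The Case of Arbitrary Cardinalities}

A {\em set of representatives} is a set $B\subseteq V$ that contains exactly one unit of each cardinality that occurs. Let $\cA_B\subseteq\cI^{(1)}$ be the space of functions $\sum_{j\in B}g_j(\omega_j)$. Its dimension
\[
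 s:=1+\sum_{j\in B}(n_j-1)
\]
does not depend on how often each cardinality occurs. The next statement refines, for global maximizers of $I$, the support bound of \cite{Ay}.

\begin{proposition}\label{repr}
Let $p\in\cG$ and let $B$ be any set of representatives. Then $X_B$ is injective on $\supp p$, and every real function on $\supp p$ is the restriction of an element of $\cA_B$. In particular $|\supp p|\le s$.
\end{proposition}

\subsection{The Case of the Cardinalities 2, 3 and 5}

If every cardinality occurs often, then $p_B$ is close to a balanced distribution of least entropy. Finding such distributions is an instance of the minimum entropy coupling problem \cite{KSS,CKQ}. For the cardinalities $2,3,5$ every solution contains a parity pattern.

\begin{lemma}\label{mec}
Let $r$ have least entropy among the balanced distributions on $[2]\times[3]\times[5]$. Then $15\,r$ is an integer at all points except four, where its distance from $\bZ$ is $\frac14$. These four points have the form
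\[
 (a,b,c),\quad(a,b',c'),\quad(a',b,c'),\quad(a',b',c)\qquad(a\ne a',\ b\ne b',\ c\ne c').
\]
\end{lemma}

\begin{theorem}\label{parity}
There is a number $w_0$ with the following property. Suppose that all $n_i$ lie in $\{2,3,5\}$ and that each of these values occurs at least $w_0$ times. Then for every $p\in\cG$ there is a set $Q\subset\Omega_V$ of four points, each of probability greater than $\frac1{120}$, such that the values of any single unit split $Q$ into two pairs. Two units induce the same splitting if and only if they have the same cardinality.
\end{theorem}

\section{Sufficiency and Insufficiency of Pair-Interactions}

We can now state the improvement of (\ref{AKbound}).

\begin{theorem}\label{main} $ $\\
{\bf (1)} For every saturated system there is an exponential family in $\exp(\cI^{(2)})$ of dimension at most $2n_N$ whose closure contains $\cG$. That is, $d_2\le2n_N$.\\
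{\bf (2)} For equal units, $d_2\le2n-1$ and $\widetilde d_2\le3n-2$. For binary units, $\widetilde d_2\le2$.
\end{theorem}

The following lower bounds hold for all exponential families, whatever their reference measure and order of interaction.

\begin{theorem}\label{lower} $ $\\
{\bf (1)} If $N\ge5$ and $n_N\ge24\,\nu$, then $d=d_2=2n_N$.\\
{\bf (2)} For $N\ge2n-1$ equal units, $d\ge2n-2$.\\
{\bf (3)} For every saturated system with $(N,n_1)\ne(2,2)$,
\[
 d\;\ge\;2n_N\Big(1-\frac8{\ln n_N}\Big).
\]
\end{theorem}

By (3), both $d$ and $d_2$ equal $(2-o(1))\,n_N$ as $n_N\to\infty$, uniformly over these systems. The last theorem does not assume saturation.

\begin{theorem}\label{general} $ $\\
{\bf (1)} Every system satisfies $d\le3s+1$. If only two cardinalities $a<b$ occur, then $d_2\le3(a+b)-2$.\\
{\bf (2)} For the systems of Theorem \ref{parity},
\[
 \cG\cap\overline{\exp(\cI^{(2)})}=\emptyset .
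\]
More precisely, $\|p-q\|_\infty\ge240^{-4}$ for all $p\in\cG$ and $q\in\exp(\cI^{(2)})$.
\end{theorem}

\begin{examples}{\em $ $\\
{\bf (1) Binary Units.} For $N\ge3$ we have $d=d_2=\widetilde d_2=2$. The bounds of \cite{AK} are $N-1$ with pair-interactions and $5$ with arbitrary interactions. So a two-parameter family of Boltzmann machines without biases generates all maximizers, and no one-parameter exponential family does.\\
{\bf (2) Equal Units.} For $n,N\ge3$ the bound $\widetilde d_2\le3n-2$ is smaller than the value $(N-1)(n-1)^2$ in (\ref{AKbound}). For $N\ge2n-1$ we have $2n-2\le d\le d_2\le2n-1$. For $n\geq 3$ we do not know which of the two values is correct, nor whether $3n-2$ is optimal for pure interactions.\\
{\bf (3) Small Unequal Units.} Any system of binary and ternary units has $d_2\le13$. It is not saturated if it has at least one binary and two ternary units. If both kinds are numerous and we add many units with five configurations, then $d_2=\infty$, although $d\le25$.
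}\end{examples}

\section{Proofs}

We say that a function $E$ {\em exposes} $S\subseteq\Omega_V$ if $E\ge0$ and $E^{-1}(0)=S$. The following facts are standard. Part (1) holds because $\exp(F-\beta E)\to p$ as $\beta\to\infty$. Part (2) is \cite[Proposition 8]{RKA}, in the numbering of the arXiv version.

\begin{lemma}\label{closure}
Let $L\subseteq\bR^{\Omega_V}$ be a linear space and $p$ a distribution.\\
{\bf (1)} If $E\in L+\bR$ exposes $\supp p$, and $F\in L+\bR$ equals $\ln p$ on $\supp p$, then $p\in\overline{\exp(L)}$.\\
{\bf (2)} If $p\in\overline{\exp(f_0+L)}$ for some $f_0$, then some $E\in L+\bR$ exposes $\supp p$.
\end{lemma}

\pf{Proposition \ref{triples}}
{\bf (1)} The cube $\{\pm1\}^4$ has $24$ square faces. Each vertex lies in six squares and each square has four vertices. By Hall's theorem we can therefore choose a vertex $c_k$ in the $k$th square, $k\in[24]$, so that every vertex is chosen at least once. Let $C_k$ consist of $c_k$ and its two neighbours in that square.

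For every $u\in\bR^4\setminus\{0\}$ there is a $k$ with $\langle u,z\rangle>0$ for all $z\in C_k$. Indeed, if all $|u_i|$ are equal, take $k$ such that $c_k$ is the sign vector of $u$. Otherwise the two largest $|u_i|$ have a greater sum than the other two, and $\langle u,\cdot\rangle$ is positive on a whole square. Consequently any finite list $(z_l)$ of vertices that meets every $C_k$ generates $\bR^4$ as a convex cone. Writing $-\sum_l z_l$ as a nonnegative combination of the $z_l$, we get
\begin{equation}\label{positive}
 \sum_l\lambda_lz_l=0\quad\mbox{with all }\lambda_l>0 .
\end{equation}

Identify $\Omega_i$ with $\bZ/n_i\bZ$, and let $r$ be a balanced distribution on $\Omega'$ with $\nu$ points in its support. For $\xi\in\supp r$ define
\[
 \iota_\xi:\{\pm1\}^4\to\Omega',\qquad \iota_\xi(z)_i:=\xi_i+\frac{1+z_{\min(i,4)}}2 .
\]
This map is injective since $N-1\ge4$. Choose a surjection $y\mapsto(\xi(y),k(y))$ from $\Omega_N$ onto $\supp r\times[24]$, and put
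\[
 T_y:=\iota_{\xi(y)}(C_{k(y)})\times\{y\}\qquad(y\in\Omega_N).
\]
A transversal consists of points $(\iota_{\xi(y)}(z_y),y)$ with $z_y\in C_{k(y)}$. For each $\xi$ apply (\ref{positive}) to the $z_y$ with $\xi(y)=\xi$, and scale the weights $\lambda_y$ so that their sum is $r(\xi)$. Let $p$ give mass $\lambda_y$ to the $y$th point of the transversal. For $i<N$ we obtain
\[
 p_i=\sum_\xi r(\xi)\,\tfrac12(\delta_{\xi_i}+\delta_{\xi_i+1}),
\]
which is uniform. As $p$ has the form (\ref{graph}), it lies in $\cG$. Its support is the given transversal.

\noindent{\bf (2)} Let $\Omega_i=[n]$. For $j\in[n-1]$ let $T_j$ consist of $(j,\dots,j)$ and the two points obtained from it by changing coordinate $2j-1$, or coordinate $2j$, to $n$. The $n-1$ points of a transversal have distinct values in each coordinate. The missing values form one more point. Its last coordinate is $n$, so it is not in $T$. The uniform distribution on these $n$ points is balanced and has the form (\ref{graph}), so it lies in $\cG$. \eop

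\pf{Proposition \ref{repr}}
Identify configuration sets of equal cardinality. Let $n_i=n_j$. Overwriting $\omega_j$ by $\omega_i$ does not increase the joint entropy, and it changes the sum of the marginal entropies by $H(p_i)-H(p_j)$. Maximality and symmetry give $H(p_i)=H(p_j)$.

For a distribution $q$ on $\Omega_B$, let $\widehat q$ be its extension to $\Omega_V$ in which every unit copies its representative. If $w_j$ denotes the number of units of cardinality $n_j$, then
\begin{equation}\label{copy}
 I(\widehat q\,)=\sum_{j\in B}w_jH(q_j)-H(q).
\end{equation}
Hence $I(\widehat{p_B})-I(p)=H(p)-H(p_B)\ge0$. By maximality this is an equality. So $X_B$ is injective on $\supp p$, and $p_B$ maximizes (\ref{copy}).

Suppose that the restrictions of $\cA_B$ do not exhaust the functions on $\supp p$. Then some $u\ne0$ supported in $\supp p_B$ is orthogonal to all functions of one unit, that is, its one-unit marginals vanish. For small $\varepsilon>0$, the distributions $p_B\pm\varepsilon u$ have the same one-unit marginals as $p_B$. By strict concavity one of them has smaller entropy, which contradicts the maximality of $p_B$ in (\ref{copy}). \eop

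\pf{Lemma \ref{mec}}
Put $\mu=15\,r$ and $\phi(t)=t\ln t$. Then $\mu$ maximizes $\Phi=\sum\phi(\mu(a,b,c))$ for the given marginals. We view a point $(a,b,c)$ of the support as an edge of {\em colour} $a$ and mass $\mu(a,b,c)$ between the {\em row} $b$ and the {\em column} $c$. This gives a bipartite multigraph on $3+5=8$ vertices. Every row has mass $5$, every column has mass $3$, and every colour has mass $\frac{15}2$.

One admissible choice is the following table, with the first colour starred:
\[
 \begin{pmatrix}
 11/4&(9/4)^*&0&0&0\\
 (1/4)^*&3/4&3&1&0\\
 0&0&0&2^*&3^*
 \end{pmatrix}.
\]
It shows that
\begin{equation}\label{competitor}
 \Phi\ge\Phi^*:=2\phi(3)+\phi(2)+\phi(\tfrac{11}4)+\phi(\tfrac94)+\phi(\tfrac34)+\phi(\tfrac14)=12.022\ldots
\end{equation}

{\em The shape of the graph.} By strict convexity of $\phi$, no nonzero function on the support has vanishing one-unit marginals. So there are at most $1+1+2+4=8$ edges. The graph is connected, because the mass of a component is a multiple of both $3$ and $5$. A bridge has integer mass, namely the difference between the row masses and the column masses on one side of it. Since $\frac{15}2\notin\bZ$, some edge has non-integer mass and thus lies on a cycle. Hence there are exactly $8$ edges and exactly one cycle. Its length is $2\ell$ with $\ell\in\{1,2,3\}$, and all other edges are bridges.

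At each vertex of the cycle, the two cycle edges have an integer sum. So the masses along the cycle are alternately congruent to $\tau$ and $-\tau$ modulo $1$, with $0<\tau\le\frac12$. Count the cycle edges of the first colour with the corresponding alternating signs, and call the result $k$. Then
\begin{equation}\label{ktau}
 k\tau\equiv\tfrac12\pmod1,\qquad|k|\le\ell .
\end{equation}
A column of degree one carries an edge of mass $3$, and no row meets two such edges. The column degrees are therefore $(1,1,1,2,3)$ or $(1,1,2,2,2)$.

{\em The case $\ell=3$ is impossible.} Here the degrees are $(1,1,2,2,2)$. The two cycle edges at a column add up to $3$, and those at the three rows add up to $5$, $2$ and $2$. In a suitable direction, the masses along the cycle are thus
\[
 3-\tau,\quad\tau,\quad2-\tau,\quad1+\tau,\quad1-\tau,\quad2+\tau .
\]
If $|k|\le2$, then $\tau\ge\frac14$ by (\ref{ktau}). If $|k|=3$, one colour consists of the edges $\tau,1+\tau,2+\tau$ and some edges of mass $3$. Then $3\tau\equiv\frac{15}2\pmod 3$, so $\tau=\frac12$. In both cases $\frac14\le\tau\le\frac12$. As a function of $\tau\in(0,1)$, the sum $\Phi$ is convex and symmetric about $\frac12$. It is therefore at most its value at $\tau=\frac14$, which is
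\[
 \Phi^*+\phi(\tfrac74)+\phi(\tfrac54)-\phi(2)-\phi(1)<\Phi^* .
\]
This contradicts (\ref{competitor}).

{\em The case $\ell\le2$, $\tau=\frac12$ is impossible.} Now all masses are multiples of $\frac12$. The possible columns of degree two or three, with their rounded contributions to $\Phi$, are
\[
 \begin{array}{ccc|ccc}
 (\frac52,\frac12)&(2,1)&(\frac32,\frac32)&(2,\frac12,\frac12)&(\frac32,1,\frac12)&(1,1,1)\\[1mm]
 1.944&1.386&1.216&0.693&0.262&0
 \end{array}
\]
For the degrees $(1,1,1,2,3)$ every row has an edge of mass $3$, so the mass $\frac52$ cannot occur. This gives
\[
 \Phi\le3\phi(3)+\phi(2)+\ln2<11.97 .
\]
For the degrees $(1,1,2,2,2)$ some column of degree two is off the cycle and has masses $(2,1)$. This gives
\[
 \Phi\le2\phi(3)+\phi(2)+2\big(\phi(\tfrac52)+\phi(\tfrac12)\big)<11.87 .
\]
Both bounds contradict (\ref{competitor}).

We conclude that $\ell\le2$ and $\tau<\frac12$. By (\ref{ktau}), $\ell=|k|=2$ and $\tau=\frac14$. So the edges of non-integer mass form a cycle of length four whose colours alternate, as claimed. \eop

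\pf{Theorem \ref{parity}}
Let $H^*$ be the least entropy in Lemma \ref{mec}. Let $p\in\cG$ and let $B$ be any set of representatives. Since $q=p_B$ maximizes (\ref{copy}), comparison with a balanced distribution of entropy $H^*$ gives
\begin{equation}\label{near}
 H(q)+w_0\sum_{j\in B}\big(\ln n_j-H(q_j)\big)\le H^* .
\end{equation}
The distributions $q$ on $[2]\times[3]\times[5]$ that satisfy (\ref{near}) form a compact set. These sets decrease as $w_0$ grows, and their intersection is the set of minimizers in Lemma \ref{mec}. We can therefore fix $w_0$ so that every solution $q$ satisfies $\|q-r\|_\infty<\frac1{120}$ for some minimizer $r$. Put
\[
 Q:=\big\{\omega\in\Omega_V\;:\;\operatorname{dist}(15\,p(\omega),\bZ)>\tfrac18\big\}.
\]
This set does not depend on $B$, and $p>\frac1{120}$ on it. By Proposition \ref{repr}, $p(\omega)=p_B(\omega_B)$ on $\supp p$, and $X_B$ maps $Q$ bijectively onto the four exceptional points of $r$. Hence the three units of $B$ induce the three different splittings of $Q$ into two pairs.

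This holds for every $B$. If one representative is exchanged, the other two splittings stay the same, and so does the third. Thus the splitting depends only on the cardinality of the unit. \eop

\pf{Theorem \ref{main}}
Exposing a support by a square is the device of \cite{MA} and \cite[Theorem 4.11]{AK}. Here we square a function in $\cI^{(1)}$ in which only the term of the last unit depends on the maximizer.

\noindent{\bf (1)} Let $m=n_N$ and $\Omega_i=\{0,\dots,n_i-1\}$. The function
\[
 t(x):=\sum_{i<N}m^{i-1}\Big(x_i-\frac{n_i-1}2\Big)
\]
is injective on $\Omega'$. The space
\[
 L:=\big\{\alpha\,t(x)^2+t(x)g(y)+h(y)\;:\;\alpha\in\bR,\ g,h\in\bR^{\Omega_N}\big\}\subseteq\cI^{(2)}
\]
contains the constants, so $\dim\exp(L)\le2m$. For $p\in\cG$, written as in (\ref{graph}), the support is exposed by
\[
 E(x,y):=\big(t(x)-t(\pi(y))\big)^2+{\bf 1}_{\{p_N(y)=0\}}\;\in L .
\]
On the support, $\ln p$ is a function of $y$. Lemma \ref{closure} gives $p\in\overline{\exp(L)}$.

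\noindent{\bf (2)} For equal units the $\pi_i$ are bijections, so $\sum_yt(\pi(y))=0$. We may thus impose $\sum g=0$ in the definition of $L$, which gives $d_2\le2n-1$.

For pure interactions, identify each $\Omega_i$ with the set of $n$th roots of unity, and put
\[
 t(x):=\sum_{i<N}\varepsilon^{i-1}x_i\in\bC .
\]
For small $\varepsilon>0$ this is injective. The roots of unity have modulus one and sum zero. Hence $|t|^2\in\widetilde\cI^{(2)}+\bR$, and $\re\big(t(x)\overline{g(y)}\big)\in\widetilde\cI^{(2)}$ for every $g\in\bC^{\Omega_N}$ with $\sum g=0$. For $p\in\cG$, the function $g_p(y):=t(\pi(y))$ has sum zero. Since $p$ is uniform on its support, it is enough to expose the support.

If $n=2$, then $t$ is real and $g_p(y)=\gamma y$ with $\gamma\in\bR$. The exposing function $(t-\gamma y)^2$ lies in the span of $t^2$, $ty$ and $1$. Hence $\widetilde d_2\le2$.

If $n\ge3$, we also have to produce the field $|g_p(y)|^2$. Let $v:\Omega_1\to\bR$ take the value $1-n$ once and the value $1$ otherwise. Then $\sum v=0$ and $\sum1/v=n-1-\frac1{n-1}\ne0$. Let $\widetilde L\subseteq\widetilde\cI^{(2)}+\bR$ consist of the functions
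\[
 \alpha|t(x)|^2+\re\big(t(x)\overline{g(y)}\big)+v(x_1)h(y)+c ,
\]
with $\alpha,c\in\bR$, $g\in\bC^{\Omega_N}$, $h\in\bR^{\Omega_N}$ and $\sum g=\sum h=0$. Then
\[
 \dim\exp(\widetilde L)\le1+2(n-1)+(n-1)=3n-2 .
\]
Given $p\in\cG$, set
\[
 c:=\frac{\sum_y|g_p(y)|^2/v(\pi_1(y))}{\sum_y1/v(\pi_1(y))},\qquad
 h(y):=\frac{|g_p(y)|^2-c}{v(\pi_1(y))} .
\]
Then $\sum h=0$, and $\widetilde L$ contains
\begin{align*}
 E(x,y)&:=|t(x)|^2-2\re\big(t(x)\overline{g_p(y)}\big)+v(x_1)h(y)+c\\
 &\phantom{:}=|t(x)-g_p(y)|^2+\big(v(x_1)-v(\pi_1(y))\big)h(y).
\end{align*}
If $x_1=\pi_1(y)$, the second term vanishes. So $E\ge0$ there, with equality exactly for $x=\pi(y)$. For the other points note that $|g_p|^2=1+O(\varepsilon)$, whence $c=1+O(\varepsilon)$ and $h=O(\varepsilon)$. If $x_1\ne\pi_1(y)$, we thus have $E=|x_1-\pi_1(y)|^2+O(\varepsilon)>0$ for small $\varepsilon$. As $\cG$ is finite, one $\varepsilon$ serves for all $p$. \eop

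The next lemma is a linear form of the van Kampen--Flores theorem that the $k$-fold join of three points does not embed in $S^{2k-2}$; see \cite{Mat}. Sanyal \cite{Sa} applied obstructions of this kind to projections of polytopes. We give a direct proof of the version we need.

\begin{lemma}\label{vkf}
If there are $k$ free triples, then $d\ge2k$.
\end{lemma}

\noindent{\bf Proof.}
Suppose that $\cG\subseteq\overline{\exp(f_0+L)}$, where $\bR\subseteq L$ and $\dim L\le2k$. Let $U$ be the $2k$-dimensional space of those $u\in\bR^T$ that sum to zero on each $T_j$. For $(u,\gamma)\in U\times\bR$ define $w\in\bR^T$ by
\[
 w(\omega):=u(\omega)-\operatorname{median}(u|_{T_j})+\gamma\qquad(\omega\in T_j).
\]
The map $(u,\gamma)\mapsto w$ is continuous and odd, and it vanishes only at the origin. By the Borsuk--Ulam theorem every continuous odd map $S^{2k}\to\bR^{2k}$ has a zero. So there is $(u,\gamma)\ne0$ with
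\[
 \sum_{\omega\in T}w(\omega)f(\omega)=0\qquad\mbox{for all }f\in L .
\]
Changing sign if necessary, we assume $\gamma\ge0$. The median of $w$ on each $T_j$ is $\gamma$, so $w\ge0$ outside some transversal $\sigma$. By Lemma \ref{closure}, some $f\in L$ is zero on $\sigma$ and positive on $T\setminus\sigma$. Hence $w=0$ on $T\setminus\sigma$.

We may choose $\sigma$ to consist of a point where $w$ is least in each $T_j$. Then $w\le0$ on $\sigma$, and $f=1$ gives $w=0$, a contradiction. \eop

\pf{Theorem \ref{lower}}
Parts (1) and (2) follow from Proposition \ref{triples}, Lemma \ref{vkf} and Theorem \ref{main}.

For (3) let $m=n_N$. We may assume $m\ge4$, since otherwise the bound is negative. There is a balanced distribution $r$ on $\Omega'$ whose support $R$ has size $\rho$ with $3\le\rho\le m$. If $n_{N-1}\ge3$, take $\rho=\nu$. Otherwise $\Omega'$ is a cube of dimension at least two, and we take the uniform distribution on two antipodal pairs.

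For every surjection $\pi:\Omega_N\to R$, the graph $\{(\pi(y),y):y\in\Omega_N\}$ is the support of a maximizer: divide $r(\xi)$ equally among the points $(\xi,y)$ with $\pi(y)=\xi$.

Suppose that $\rho\le\sqrt m$. Reserve $\rho$ values of $y$ to make $\pi$ surjective, and fix a three-element set $R_0\subseteq R$. The sets $R_0\times\{y\}$ for the remaining $y$ are free triples. Hence $d\ge2(m-\sqrt m)$, which implies the claim.

Suppose that $\rho>\sqrt m$. Take a family $\exp(f_0+L)$ of dimension $d\le2m$ whose closure contains $\cG$, and a basis $1,f_1,\dots,f_d$ of $L+\bR$. Let $P$ be the convex hull of the image of $R\times\Omega_N$ under $(f_1,\dots,f_d)$. Put $d'=\dim P$ and $h=\lfloor d'/2\rfloor$. By Lemma \ref{closure}, the graph of each surjection is the preimage of a proper face of $P$. So $P$ has at least $\rho!\,\rho^{m-\rho}\ge\rho^me^{-m}$ proper faces.

By the Upper Bound Theorem \cite{McM}, $P$ has no more faces than the cyclic polytope of dimension $d'$ with $\rho m$ vertices. That polytope is simplicial and has at most $2\binom{\rho m}h$ facets. Therefore
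\[
 \rho^me^{-m}\le2^{d'+1}\binom{\rho m}h\le2^{2m+1}\rho^h\frac{m^h}{h!}\le\rho^he^{3m}.
\]
It follows that $m-h\le4m/\ln\rho\le8m/\ln m$, and $d\ge2h$ gives the claim. \eop

\pf{Theorem \ref{general}}
{\bf (1)} Fix a set $B$ of representatives, an injective function $\psi:\Omega_B\to\bR$, and a function $t\in\cI^{(1)}$ that is injective on $\Omega_V$. Let $L$ be spanned by
\[
 1,\ \psi(\omega_B),\ \dots,\ \psi(\omega_B)^{2s},\qquad t^2,\qquad t\,g\quad(g\in\cA_B).
\]
Then $\dim\exp(L)\le3s+1$. If $|B|=2$, then $L\subseteq\cI^{(2)}$ and $s=a+b-1$. So it remains to show that $\cG\subseteq\overline{\exp(L)}$.

Let $p\in\cG$ and $S=\supp p$. By Proposition \ref{repr}, some $g\in\cA_B$ agrees with $t$ on $S$, and $\psi(\omega_B)$ takes distinct values at the $|S|\le s$ points of $S$. Let $P_0$ be the monic polynomial with these values as simple roots. Choose polynomials $P_1,P_2$ of degree less than $s$ with $P_1(\psi)=g^2$ and $P_2(\psi)=\ln p$ on $S$. Put
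\[
 E:=t^2-2\,t\,g+P_1(\psi)+K\,P_0(\psi)^2\;\in L .
\]
For large $K$ we have $E(\omega)>0$ whenever $\omega_B\notin X_B(S)$. If $\omega_B=\eta_B$ with $\eta\in S$, then $g(\omega)=t(\eta)$ and $E(\omega)=(t(\omega)-t(\eta))^2$, which vanishes only for $\omega=\eta$. So $E$ exposes $S$, and Lemma \ref{closure} applies with $F=P_2(\psi)$.

\noindent{\bf (2)} Let $p\in\cG$ and let $Q$ be as in Theorem \ref{parity}. Put $\kappa(i)=1,2,3$ for $n_i=2,3,5$, respectively. We can label the points of $Q$ as $\omega^z$, with $z\in\{\pm1\}^3$ and $z_1z_2z_3=1$, so that
\[
 \omega^z_i=e_i(z_{\kappa(i)})\qquad(i\in V)
\]
with injective maps $e_i:\{\pm1\}\to\Omega_i$. The same formula defines eight distinct points $\omega^z$, $z\in\{\pm1\}^3$. A function of two units depends on at most two of the signs. Hence
\begin{equation}\label{third}
 \sum_{z\in\{\pm1\}^3}z_1z_2z_3\,f(\omega^z)=0\qquad(f\in\cI^{(2)}).
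\end{equation}
In particular, the elements of $\cA_B$ cannot take arbitrary values at these eight points. By Proposition \ref{repr} one of the points lies outside $\supp p$, and it has $z_1z_2z_3=-1$.

For $q\in\exp(\cI^{(2)})$, equation (\ref{third}) with $f=\ln q$ is the familiar relation
\[
 \prod_{z_1z_2z_3=1}q(\omega^z)=\prod_{z_1z_2z_3=-1}q(\omega^z).
\]
If $\|p-q\|_\infty<240^{-4}$, every factor on the left exceeds $\frac1{240}$, while one factor on the right is less than $240^{-4}$ and the others are at most one. This is impossible. \eop

\end{document}
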